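# Calibrated Laplace Approximation of Arbitrary Fixed Observables in Random-Design Regression, up to Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a posterior on $\mathbb R^d$ built from $n$ observations, the Laplace approximation needs $d^2\ll n$, in general, to be accurate in total variation. Total variation, however, lets the test event be chosen after seeing the data. We show that for events chosen beforehand, however irregular, Gaussian approximation remains valid almost up to $d\asymp n$. We consider generalized linear models with a smooth convex loss, i.i.d. isotropic covariates satisfying a log-Sobolev inequality, a flat or Gaussian prior of precision $O(n)$, and a bounded posterior mode. We calibrate the Laplace approximation to have the mean and total variance of the posterior. For $\log n\le d\le cn/\log n$ and any nonrandom finite family $\mathcal F$ of measurable functions bounded by one, its error on $\mathcal F$ is $O(\sqrt{(\log|\mathcal F|+d\log n)/n})$ with high probability. For Lipschitz losses and isotropic priors, the calibration can be computed by a contracting sequence of convex minimizations, and the rate holds in probability with an added term $d^{-1/2}$. For logistic regression with Gaussian design, a lower bound against all Gaussians shows that the dimension dependence is tight up to a logarithm.

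## 1 Introduction

Given i.i.d. pairs $(X_i,Y_i)$ with $X_i\in\mathbb R^d$, a loss $\ell$ and a prior $e^{-U}$, the posterior of a generalized linear model (GLM) is

$$\pi\propto e^{-V},\qquad V(\theta)=U(\theta)+\sum_{i=1}^n\ell(Y_i,X_i^T\theta).\tag{1.1}$$

The Laplace approximation replaces $\pi$ by $\hat\gamma=\mathcal N(\hat m,\nabla^2V(\hat m)^{-1})$, where $\hat m$ minimizes $V$. [Katsevich, 2023a] found the leading term of the error $\int f\,d\pi-\int f\,d\hat\gamma$ for a general observable $f$. That work identified $d/\sqrt n$ as the order of the total variation (TV) error, and derived a skew correction moving the mode toward the mean.

We ask how large $d$ can be if a Gaussian is to give the correct value of $\int f\,d\pi$ for an arbitrary bounded $f$. For a class of random-design GLMs, we show that $d\log n\ll n$ suffices.

**Fixed observables versus total variation.** For a data-dependent approximation $Q$, compare

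$$\mathbb E\sup_{|f|\le1}\Big|\int f\,d\pi-\int f\,dQ\Big|\qquad\text{and}\qquad\sup_{|f|\le1}\mathbb E\Big|\int f\,d\pi-\int f\,dQ\Big|.$$

The first quantity is twice the expected TV distance. Its maximizing $f$ can encode the entire data set. The second concerns any hypothesis, loss or functional specified in advance. Our result bounds the second quantity, and also allows the data to select $f$ from an exponentially long list. This covers, for example, credible sets of any fixed shape centered at an estimator.

**Dimension dependence: prior work.** TV bounds of order $\sqrt{d^3/n}$ [Helin and Kretschmann, 2022, Spokoiny, 2022] were improved to $d/\sqrt n$ by [Kasprzak et al., 2022] and [Katsevich, 2023a]. The refinement [Katsevich, 2023b] gives observable-specific bounds and matching TV lower bounds, with remainders that need $d^2\ll n$. The Bernstein–von Mises (BvM) theorem of [Katsevich, 2023c] has the same range.

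The closest work beyond this range is [Katsevich and Katsevich, 2026]. For each fixed $L$, it constructs a non-Gaussian approximation from $2L+1$ derivatives of $V$, with TV error $O(d^{L+1}/n^L)$. It also expands expectations of smooth observables. It assumes that the derivative tensors of $V/n$ have bounded operator norms. For Gaussian design, the available bound on the $k$th such norm is of order $1+d^{k/2}/n$, which is unbounded when $d$ is close to $n$.

Other results restrict the kind of observable. [Sáenz and Sur, 2026] describe finite-dimensional marginals of GLM posteriors when $d\asymp n$, and [Castillo and Nickl, 2013] prove infinite-dimensional BvM theorems in weak topologies. We restrict only the number of observables.

**Main contributions.** We calibrate $\hat\gamma$ by shifting its center and adding a multiple of the identity to its precision, so that its mean and total variance are those of $\pi$. Call the result $\hat\gamma_H$.

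**Theorem 1.1 (Informal).** *Suppose the loss is smooth and convex, the covariates are isotropic and satisfy a log-Sobolev inequality, the prior is flat or Gaussian with precision $O(n)$, and the mode is bounded. Let $\log n\le d\le cn/\log n$. For every nonrandom finite family $\mathcal F$ of measurable functions bounded by one, with high probability,*

$$\max_{f\in\mathcal F}\Big|\int f\,d\pi-\int f\,d\hat\gamma_H\Big|\lesssim\sqrt{\frac{\log|\mathcal F|+d\log n}{n}}.$$

The dependence on $\mathcal F$ is the same as for the empirical measure of $n$ draws from $\hat\gamma_H$. The design need not have any symmetry, and the model may be misspecified. The formal version, Theorem V1, also covers non-Gaussian log-concave priors.

**Theorem 1.2 (Informal).** *In well-specified logistic regression with Gaussian design, a unit-norm parameter and a flat prior, let $C\log n\le d\le cn$. There is a family with $\log|\mathcal F|\lesssim d\log n$ on which, with probability at least $3/4$, every Gaussian has error $\gtrsim\sqrt{d/n}$.*

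On families of this size, $d\ll n$ is therefore necessary, and our rate is optimal up to $\sqrt{\log n}$. See Theorem V3.

**Computability and comparison to the skew correction.** The calibration uses $d+1$ posterior moments. For Lipschitz losses and isotropic priors, Theorem V2 computes them without sampling. The equations are of TAP type [Thouless et al., 1977, Opper and Winther, 2001, Rangan, 2011] and are not new; our contribution is the error bound. When $d\ge\sqrt n$, the normalized mean error is $O_P(d\sqrt{\log n}/n)$. The bound $(d/\sqrt n)^3$ for the skew correction gives no information in this range.

**Organization.** Section 2 states the assumptions and the upper bounds. Section 3 treats logistic regression. Section 4 proves Theorem V1, deferring two lemmas to Appendix A. Appendices B and C prove Theorems V2 and V3.

**Notation.** We write $\mu f=\mu(f)=\int f\,d\mu$, and $m_\mu,\Sigma_\mu$ for the mean and covariance. Standard deviation is denoted $\mathrm{sd}$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The $L^p$ norm over the data is $\|\cdot\|_p$, and over $\mu$ it is $\|\cdot\|_{\mu,p}$. For vectors and matrices these apply to the Euclidean and Frobenius norms. We put $\ell_i=\ell(Y_i,\cdot)$, and primes denote derivatives in the linear predictor. The notation $a\lesssim b$ means $a\le Cb$.

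## 2 Main Result

### 2.1 Assumptions on the model

Fix constants $K,R\ge1$, and let $(X,Y)$ be a generic observation.

**Assumption A1.** $\mathbb EXX^T=I_d$, and $\mathrm{Ent}(g(X)^2)\le2K\,\mathbb E|\nabla g(X)|^2$ for all smooth $g$.

**Assumption A2.** Each $\ell(y,\cdot)$ is $C^7$, with $|\ell^{(k)}|\le K$ for $2\le k\le7$. For every $M$, we have $\inf_y\inf_{|t|\le M}\ell''(y,t)>0$.

**Assumption A3.** $U\in C^2$ is nonrandom and $0\preceq\nabla^2U\preceq KnI_d$.

All constants depend only on $K$, $R$ and the infima in A2. Except in Theorem V3, we assume $n\ge3$ and

$$\log n\le d\le c_0n/\log n\tag{2.1}$$

for a sufficiently small constant $c_0$.

**Discussion.** Assumption A1 holds for Gaussian covariates, for standardized independent uniform coordinates, and for isotropic strongly log-concave laws. An intercept may be appended to any of these. A known second moment matrix can be removed by a linear change of variables. Assumption A2 covers linear, logistic and probit regression. Nothing is assumed about the law of $Y$ given $X$. Discrete covariates and Poisson regression are not covered.

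### 2.2 Main results on the approximation error

Define the observed and expected information by

$$H(b)=\sum_{i=1}^n\ell_i''(X_i^Tb)X_iX_i^T,\qquad\mathcal I(b)=\mathbb E[\ell''(Y,X^Tb)XX^T],$$

and the rates

$$\epsilon=\sqrt{\frac{d\log n}n},\qquad\epsilon_{\mathcal F}=\sqrt{\frac{\log|\mathcal F|+d\log n}n}.$$

**Definition 2.1.** For a symmetric matrix $H$, the *calibrated approximation* is

$$\hat\gamma_H(\theta)\propto\exp\big(-U(\theta)-\tfrac12\theta^T(H+\lambda I)\theta+a^T\theta\big),$$

where $a\in\mathbb R^d$ and $\lambda\in\mathbb R$ are chosen so that the mean is $m_\pi$ and the covariance has trace $\operatorname{tr}\Sigma_\pi$.

There is at most one such pair, by strict convexity of the log normalizing constant. If the prior is flat or Gaussian and $H=H(\hat m)$, then

$$\hat\gamma_H=\mathcal N\big(m_\pi,(\nabla^2V(\hat m)+\lambda I)^{-1}\big).$$

**Theorem V1 (Arbitrary fixed observables).** *Assume A1–A3 and (2.1). Let $\mathcal F$ be a nonrandom finite family of measurable functions $\mathbb R^d\to[-1,1]$. The following holds with probability at least $1-Ce^{-d}$.*

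*If $V$ has a minimizer with $|\hat m|\le R$, then for every $b$ with $|b-\hat m|\le R\sqrt{d/n}$ and both choices $H\in\{H(b),\,n\mathcal I(b)\}$, the measure $\hat\gamma_H$ exists, $|\lambda|\le Cn\epsilon$, and*

$$\max_{f\in\mathcal F}|\pi f-\hat\gamma_Hf|\le C\epsilon_{\mathcal F}.$$

The family may depend on $n$ and on the law of the data, including the true parameter. For a flat prior, with $H=n\mathcal I(b)$ and $b$ the true parameter, this is a setwise BvM theorem centered at the posterior mean. It makes no claim about frequentist coverage.

**Corollary 2.1 (All quantiles of any functional).** *Let $g:\mathbb R^d\to\mathbb R$ be nonrandom and measurable. With the assumptions, probability and condition on $\hat m$ of Theorem V1,*

$$\sup_{|z|\le R+1}\ \sup_{t\in\mathbb R}\ \big|\pi(g(\theta-z)\le t)-\hat\gamma_H(g(\theta-z)\le t)\big|\le C\epsilon.$$

**Remark 2.1.** The conclusion of Theorem V1 cannot be strengthened to TV. Take linear regression with Gaussian design, a flat prior and $H=nI$. The two measures are Gaussians with precisions $\sum_iX_iX_i^T$ and $(n+\lambda)I$. The off-diagonal part of the first matrix has Frobenius norm of order $d\sqrt n$. By [Devroye et al., 2018], the TV distance is then $\gtrsim\min(1,d/\sqrt n)$.

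We next compute the calibration when $U=\lambda_0|\theta|^2/2$. For $Z\sim\mathcal N(0,1)$, define the smoothed loss

$$L_i(z,v)=-\log\mathbb E_Z\,e^{-\ell_i(z+\sqrt vZ)}.$$

Given $\eta$ and small $v\ge0$, let $z$ solve $z-vL_i'(z,v)=\eta$. Put $g_i(\eta,v)=L_i'(z,v)$ and $h_i(\eta,v)=L_i''(z,v)$, and set

$$\Phi(m,\tau)=\lambda_0m+\sum_ig_i(X_i^Tm,\tau|X_i|^2)X_i,$$

$$\Lambda(m,\tau)=\lambda_0+\frac1d\sum_ih_i(X_i^Tm,\tau|X_i|^2)|X_i|^2.$$

Starting from $\tau_0=0$, iterate

$$\Phi(m_k,\tau_k)=0,\qquad\tau_{k+1}=1/\Lambda(m_k,\tau_k).\tag{2.2}$$

Each equation for $m_k$ is the fit of a GLM with a modified convex loss, and $m_0=\hat m$.

**Theorem V2 (A computable Gaussian).** *In the setting of Theorem V1, suppose also that $|\ell'|\le K$ and $U=\lambda_0|\theta|^2/2$. For $t\ge1$, the following holds with probability at least $1-t^{-2}-Ce^{-d}$.*

*If $|\hat m|\le R$, then (2.2) is well defined and converges geometrically, with ratio $O(d/n)$, to a pair $(m_*,\tau_*)$ satisfying*

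$$|m_*-m_\pi|+|d\tau_*-\operatorname{tr}\Sigma_\pi|\le Ct\,\frac{1+\epsilon\sqrt d}{n}.\tag{2.3}$$

*Let $\gamma_*=\mathcal N(m_*,(\nabla^2V(\hat m)+\lambda_*I)^{-1})$, with $\lambda_*$ chosen so that the covariance has trace $d\tau_*$. Then*

$$\max_{f\in\mathcal F}|\pi f-\gamma_*f|\le C\epsilon_{\mathcal F}+Ct(\epsilon+d^{-1/2}).$$

**Remark 2.2.** One has $g_i(\eta,v)=\ell_i'(\eta)+\frac v2\ell_i'''(\eta)+O(v^2)$. Linearizing $\Phi=0$ at the mode gives the skew correction (2.22) of [Katsevich, 2023a], with $\tau|X_i|^2$ in place of $X_i^T\nabla^2V(\hat m)^{-1}X_i$.

## 3 Example: Logistic Regression

### 3.1 Setting and upper bound

We use the example of [Katsevich, 2023a]. The covariates are $\mathcal N(0,I_d)$, the loss is $\ell(y,t)=\log(1+e^t)-yt$, the labels follow the model with parameter $\beta=e_1$, and $U=0$. Lemma 3.1 of that paper gives $|\hat m|\le2$ with probability at least $1-Ce^{-d/2}$ when $d/n$ is small. Theorem V2 therefore yields the following.

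**Corollary 3.1.** *Let $\sqrt n\le d\le c_0n/\log n$, $\log|\mathcal F|\lesssim d\log n$ and $t\ge1$. With probability at least $1-t^{-2}-Ce^{-d/2}$,*

$$\max_{f\in\mathcal F}|\pi f-\gamma_*f|\lesssim t\sqrt{\frac{d\log n}n},\qquad\sqrt n\,|m_*-m_\pi|\lesssim t\,\frac{d\sqrt{\log n}}n.$$

### 3.2 Lower bound

**Theorem V3.** *In this setting, let $n\ge3$ and $C\log n\le d\le cn$. There is a nonrandom family $\mathcal F$ of at most $n^{Cd}$ functions bounded by one with the following property. With probability at least $3/4$, every probability measure $Q$ that is symmetric about some point satisfies*

$$\max_{f\in\mathcal F}|\pi f-Qf|\ge c\sqrt{d/n}.$$

This includes Gaussians with arbitrary data-dependent mean and covariance. The obstruction is that the posterior spread orthogonal to $\beta$ varies with the position along $\beta$.

## 4 Proof overview

We replace the observations one at a time by nonrandom quadratic terms, as in Lindeberg's method [Chatterjee, 2006]. One replacement typically moves the posterior by $\sqrt{d/n}$ in local units, which is too much. We therefore hold the mean and total variance fixed throughout, by exponential tilting. Holding the mean fixed along an interpolation is an idea from [Plefka, 1982].

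Under these constraints, one replacement changes a fixed observable by $O(1/n)$, and by only $O(\sqrt d/n^{3/2})$ on average. A martingale inequality sums the changes. A union bound over the possible values of the constrained moments then accounts for the term $d\log n$.

### 4.1 Regular measures and tilts

We use standard consequences of the log-Sobolev inequality [Bakry et al., 2014]. If the law of $Z$ satisfies it with a bounded constant, then it satisfies the Poincaré inequality. By [Aida and Stroock, 1994], it also satisfies

$$\|g(Z)-\mathbb Eg(Z)\|_p\lesssim\sqrt p\,\|\nabla g(Z)\|_p,\qquad p\ge2.\tag{4.1}$$

If moreover $\|\mathbb EZZ^T\|\lesssim1$, then for any random variable $\xi$,

$$|\mathbb E\xi Z|\lesssim\|\xi\|_2,\qquad\|\mathbb E[(\xi-\mathbb E\xi)ZZ^T]\|_F\lesssim\mathrm{sd}(\xi).\tag{4.2}$$

The second bound is dual to $\mathrm{Var}(Z^TBZ)\lesssim\mathbb E|BZ|^2\lesssim\|B\|_F^2$ for symmetric $B$. Two applications of the Poincaré inequality give

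$$\mathrm{sd}(g(Z))\lesssim|\mathbb E\nabla g(Z)|+\|\nabla^2g(Z)\|_2.\tag{4.3}$$

**Definition 4.1.** A probability measure $\nu\propto e^{-W}$ is *$\kappa$-regular* if

$$\kappa I\preceq\nabla^2W\preceq\kappa^{-1}I,\qquad|\nabla W(0)|\le\kappa^{-2}\sqrt d.$$

We say *regular* when $\kappa$ is a positive constant whose value does not matter. Let $S(x)=(x,|x|^2/\sqrt d)$. A *tilt* of $\nu$ is a probability measure $\nu_a\propto e^{a^TS}\nu$, where $a=(a',a_0)\in\mathbb R^d\times\mathbb R$.

A regular measure satisfies the log-Sobolev inequality. Its covariance lies between $\kappa I$ and $\kappa^{-1}I$, by the Cramér–Rao and Poincaré inequalities. Integration by parts gives $\nu|x-x^*|^2\le d/\kappa$, where $x^*$ is the mode. Hence $\|x\|_{\nu,p}\lesssim\sqrt d+\sqrt p$, and the gradient condition is automatic when $\nu$ is centered.

If the endpoints of a path $\nu_t\propto e^{-t\xi}\nu_0$, $0\le t\le1$, are regular, then so is the whole path, and

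$$\frac{d}{dt}\nu_tg=-\mathrm{Cov}_{\nu_t}(g,\xi).\tag{4.4}$$

Fix $C_2$ so that the event $\mathcal A=\{|X|\le C_2\sqrt d\}$ has probability at least $1-e^{-10d}$.

**Lemma 4.1.** *Let $\nu$ be $\kappa$-regular.*

*(a) We have $\mathrm{sd}_\nu(a^TS)\gtrsim|a|$, and $\|a^T(S-\nu S)\|_{\nu,p}\lesssim p|a|$ for $p\ge2$.*

*(b) If $|\sigma-\nu S|\le c$, there is a unique tilt with $\nu_aS=\sigma$. It is $\kappa/2$-regular, and $|a|+\mathrm{TV}(\nu_a,\nu)\lesssim|\sigma-\nu S|$.*

*(c) Let $\nu$ be centered and $|u|\le C_2\sqrt{d/n}$. Suppose that $\xi(0)=0$, $\nabla\xi(0)=0$ and $\pm\nabla^2\xi\preceq K(uu^T+I/n)$. Then $e^{-\xi}\nu$ has a $\kappa/4$-regular tilt whose $S$-moment is $\nu S$.*

### 4.2 Replacing one observation

**Lemma 4.2 (Key lemma).** *Let $\rho$ be a nonrandom centered regular measure, and let $|f|\le1$ be nonrandom. Let $X$ satisfy A1. On the same probability space, let $\phi$ be a random convex $C^5$ function and $\chi\in[0,K]$ a random variable, with*

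$$\phi(0)=\phi'(0)=0,\qquad|\phi^{(k)}|\le K\ \ (2\le k\le5),\qquad\|\chi-\phi''(0)\|_2\lesssim\sqrt{d/n}.$$

*Put $u=X/\sqrt n$ and $q(x)=x^T\mathbb E[\chi XX^T]x/(2n)$. On $\mathcal A$, let $\rho^+$ be the tilt of $e^{q(x)-\phi(u^Tx)}\rho$ with $\rho^+S=\rho S$. Then $\Delta=1_{\mathcal A}(\rho^+f-\rho f)$ satisfies*

$$\|\Delta\|_p\lesssim p/n\quad(p\ge2),\qquad|\mathbb E\Delta|\lesssim\sqrt d/n^{3/2}.$$

The measure $\rho$ is not assumed to be close to a Gaussian. This is what allows the lemma to be applied $n$ times.

### 4.3 Finishing the proof of Theorem V1

*Step 1: an event for the data.* Let $R_1=2R+6$. There is a constant $M$ such that

$$\mathbb E[(e^TX)^21\{|X^T\theta|\le M\}]\ge1/2\qquad\text{for }|\theta|\le R_1,\ |e|=1,$$

by (4.1) and Cauchy–Schwarz. By A2 we can therefore fix $\kappa\le1/(16K+8)$ such that $\mathcal I(\theta)\succeq5\kappa I$ on this ball. Also $\|\mathcal I(\theta)-\mathcal I(\theta')\|\lesssim|\theta-\theta'|$.

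Let $\mathcal E$ be the event that $\max_i|X_i|\le C_2\sqrt d$, $\sum_iX_iX_i^T\preceq2nI$, and

$$\max_{j\le n}\sup_{|\theta|\le R_1}\Big\|\sum_{i\le j}\ell_i''(X_i^T\theta)X_iX_i^T-j\mathcal I(\theta)\Big\|\le Cn\epsilon.\tag{4.5}$$

Then $\mathbb P(\mathcal E)\ge1-Ce^{-d}$. To see this, apply Bernstein's inequality to the quadratic forms, whose summands are subexponential. Take a union bound over $j$, a $1/4$-net of the sphere and an $n^{-3}$-net of the ball. On the first two events the sums are $O(n\sqrt d)$-Lipschitz in $\theta$, so the net suffices.

*Step 2: removing the tails.* Let $P(\theta)=p(|\theta|)$, where $p$ is smooth, vanishes on $[0,R+2]$, has $0\le p''\le2$, and has $p''=2$ beyond $R+3$. Then $0\preceq\nabla^2P\preceq2I$, and $\nabla^2P\succeq I$ for $|\theta|\ge R_1$.

Put $\tilde\pi\propto e^{-V-nP}$. On $\mathcal E$, the Hessian of its potential lies between $4\kappa nI$ and $nI/(4\kappa)$. If also $|\hat m|\le R$, convexity gives $V(\theta)-V(\hat m)\ge2\kappa n|\theta-\hat m|$ for $|\theta-\hat m|\ge1$. Bounding the normalizing constant by $\nabla^2V\preceq CnI$ and using polar coordinates, we get

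$$\int_{|\theta-\hat m|\ge1}|\theta-\hat m|^2d\pi\le(Cn/d)^{d/2}e^{-\kappa n}\le e^{-cn}.\tag{4.6}$$

So $\pi$ and $\tilde\pi$ agree up to $O(e^{-cn})$ in TV and in their first two moments.

*Step 3: the martingales.* Consider the grid of triples $(m,b,s)$ in which

- $m$ and $b$ lie in an $n^{-5}$-net of the ball of radius $R+1$,
- $|m-b|\le(R+1+\kappa^{-1/2})\sqrt{d/n}$,
- $s\in n^{-5}\mathbb Z\cap[0,n]$.

There are at most $n^{Cd}$ triples. Fix one, and use the coordinate $x=\sqrt n(\theta-m)$. Put $u_i=X_i/\sqrt n$ and $q(x)=x^T\mathcal I(b)x/(2n)$. We run two chains, with

$$\phi_i(t)=\ell_i(X_i^Tm+t)-\ell_i(X_i^Tm)-\ell_i'(X_i^Tm)t\qquad\text{or}\qquad\phi_i(t)=\tfrac12\ell_i''(X_i^Tb)t^2.$$

Both satisfy the hypotheses of Lemma 4.2 with $\chi=\ell_i''(X_i^Tb)$. For each chain define

$$W_j(x)=(U+nP)(m+x/\sqrt n)+\sum_{i\le j}\phi_i(u_i^Tx)+(n-j)q(x).$$

Let $\rho_j$ be the tilt of $e^{-W_j}$ with $\rho_jS=(0,s)$, if it exists. Call $j$ *good* if $\rho_j$ exists and is $\kappa$-regular. This depends only on the first $j$ observations. The measure $\rho_0$ is nonrandom and common to both chains.

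Let $\Delta_j=\rho_jf-\rho_{j-1}f$ if $j-1$ is good and $|X_j|\le C_2\sqrt d$, and let $\Delta_j=0$ otherwise. Apply Lemma 4.2 conditionally on the first $j-1$ observations. It gives $|\mathbb E_{j-1}\Delta_j|\lesssim\sqrt d/n^{3/2}$ and

$$\mathbb E_{j-1}\,e^{\alpha(\Delta_j-\mathbb E_{j-1}\Delta_j)}\le e^{C\alpha^2/n^2},\qquad|\alpha|\le cn.$$

Chernoff's bound then shows that, for $t\le n$, with probability at least $1-2e^{-t}$,

$$\Big|\sum_j\Delta_j\Big|\lesssim\sqrt{d/n}+\sqrt{t/n}.$$

Take $t=\log|\mathcal F|+Cd\log n$. If this exceeds $n$, the error bound in the theorem is trivial. Otherwise, with probability at least $1-e^{-d}$, the following holds at every triple for which all indices are good, provided $\mathcal E$ occurs:

$$\max_{f\in\mathcal F}|\rho_nf-\rho_0f|\lesssim\epsilon_{\mathcal F}\quad\text{for both chains.}\tag{4.7}$$

*Step 4: all indices are good at the relevant triple.* Work on $\mathcal E\cap\{|\hat m|\le R\}$. Choose the triple by rounding $m_{\tilde\pi}$, the given $b$, and then $\tilde\pi(|x|^2)/\sqrt d$. It belongs to the grid because $|m_{\tilde\pi}-\hat m|\le\sqrt{d/(\kappa n)}$.

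By (4.5) and the choice of $P$, both chains satisfy

$$4\kappa I\preceq\nabla^2W_j\preceq(4\kappa)^{-1}I.\tag{4.8}$$

Let $\xi$ be the difference of any two of these potentials. The prior and $P$ cancel, so $\nabla\xi(0)=0$, and (4.5) gives $\|\nabla^2\xi(x)\|\lesssim\epsilon+|x|/\sqrt n$. By the Poincaré inequality,

$$\mathrm{Var}_\nu\,\xi\lesssim\epsilon^2d\quad\text{for every regular }\nu.\tag{4.9}$$

In the first chain, $\tilde\pi$ is a tilt of $e^{-W_n}$ with $a_0=0$. By Lemma 4.1(b), $\rho_n$ exists, is $\kappa$-regular, has $|a_0|\lesssim n^{-4}$, and is within $O(n^{-4})$ of $\tilde\pi$ in TV. Denote this measure by $\rho^\circ$ and its tilt parameter by $a^\circ$.

We now induct down the first chain and then up the second. If an index is good, Lemma 4.1(c) shows that the next measure $\rho$ exists and is $\kappa/4$-regular. Let $a$ be its tilt parameter and put $g=(a-a^\circ)^TS$. Then $\rho\propto e^{g-\xi}\rho^\circ$ with $\xi$ as in (4.9).

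The two measures have the same $S$-moment. Along the path joining them, (4.4) therefore gives

$$0=\rho g-\rho^\circ g=\int_0^1\mathrm{Cov}_{\nu_t}(g,g-\xi)\,dt.$$

By Cauchy–Schwarz, $\int\mathrm{Var}_{\nu_t}g\,dt\le\int\mathrm{Var}_{\nu_t}\xi\,dt$. Lemma 4.1(a) and (4.9) then give $|a-a^\circ|\lesssim\epsilon\sqrt d$.

The tilt thus changes the Hessian by $2|a_0|/\sqrt d\lesssim\epsilon$, which is at most $\kappa$ when $c_0$ is small. By (4.8), the centered measure $\rho$ is $\kappa$-regular. This closes the induction, so (4.7) applies.

*Step 5: undoing the rounding.* Take $\rho_0$ if $H=n\mathcal I(b)$, and take the endpoint of the second chain if $H=H(b)$. Delete $nP$ from its potential, and restore the unrounded $b$ in the quadratic form.

The result is regular, because $H\succeq4\kappa nI$. The change of potential has standard deviation $O(n^{-3})$ under any regular measure, because $P$ vanishes for $|x|\le\sqrt n$. By (4.4), the measure changes by $O(n^{-3})$ in TV and in $S$-moment. Lemma 4.1(b) now supplies a tilt of size $O(n^{-3})$ with the exact $S$-moment of $\pi$.

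This tilt is $\hat\gamma_H$, and $|\lambda|=2n|a_0|/\sqrt d\lesssim n\epsilon$. The theorem follows from (4.6) and (4.7). ∎

*Proof of Corollary 2.1.* Consider each triple for which $\rho_0$ exists, and each $z$ in an $n^{-5}$-net. Let $t_k$, $0<k<n$, be the $k/n$-quantiles of $g(\theta-z)$ under $\rho_0$. Put the indicators of $\{g(\theta-z)\le t_k\}$ and $\{g(\theta-z)<t_k\}$ into $\mathcal F$. This family is nonrandom and has size at most $n^{Cd}$.

The proof above compares both $\pi$ and $\hat\gamma_H$ with the same $\rho_0$ on $\mathcal F$. Monotonicity extends the comparison to every $t$, with extra error $O(1/n)$. Finally, translating a regular measure by $y$ changes it by $O(|y|)$ in TV, since $\nu((\partial_yW)^2)=y^T\nu(\nabla^2W)y$. This handles $z$ outside the net. ∎

### 4.4 Proof of Key Lemma 4.2

Let $\mu$ be the tilt of $e^q\rho$ with $\mu S=\rho S$, given by Lemma 4.1(c). It is nonrandom, centered and regular. We compare both $\rho$ and $\rho^+$ with $\mu$.

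Put $\bar S=S-\mu S$. Let

$$F=f-\mu f-a_f^T\bar S$$

be the residual of $f$ after projection onto $1$ and $S$ in $L^2(\mu)$. Lemma 4.1(a) gives $|a_f|\lesssim1$, so $\|F\|_{\mu,8}\lesssim1$.

*Step 1: the effect of restoring the moments.* Suppose $\nu=h\mu$ is a regular probability measure and $\Gamma=\mu(h\bar S)$ is small. Let $\nu_a$ be its tilt with moment $\mu S$, so that $|a|\lesssim|\Gamma|$. Then $\nu_af-\mu f=\nu_aF$.

The function $s\mapsto\nu_{sa}F$ has derivative $a^T(\mu(Fh\bar S)-(\nu F)\Gamma)$ at zero. Its second derivative is a joint cumulant of $F$, $a^TS$ and $a^TS$, and is $O(|a|^2)$ by Lemma 4.1(a). Hence

$$\nu_af-\mu f=\mu(Fh)+O\big(|\Gamma|\,|\mu(Fh\bar S)|+|\Gamma|^2\big).\tag{4.10}$$

*Step 2: the quadratic factor.* Let $q_0=q-(\mathbb E\chi)|x|^2/(2n)$. By (4.2), $\|\nabla^2q_0\|_F\lesssim1/n$. By (4.1), $\|q_0-\mu q_0\|_{\mu,p}\lesssim p/n$.

Thus $h=e^{-q_0}/\mu(e^{-q_0})$ equals $1-(q_0-\mu q_0)$ up to $O(n^{-2})$ in $L^2(\mu)$. Since $\rho$ is the tilt of $h\mu$ with moment $\mu S$, (4.10) gives

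$$\rho f-\mu f=-\mu(Fq)+O(n^{-2}),\qquad|\mu(Fq)|\lesssim1/n.\tag{4.11}$$

*Step 3: the random factor.* Work on $\mathcal A$ and write $t=u^Tx$. Under $\mu$, this variable is centered and sub-Gaussian with variance parameter $O(d/n)$. Put

$$k(t)=e^{\alpha t-\phi(t)}/Z,\qquad Z=\mu(e^{\alpha t-\phi(t)}).$$

For $|\alpha|\le1$ we have $Z=1+O(d/n)$ and $\mu(k'(t))=\alpha+O(\sqrt{d/n})$. Choose the smallest $\alpha\in[-1,1]$ with $\mu(k'(t))=0$. It satisfies $|\alpha|\lesssim\sqrt{d/n}$. The measure $k(t)\mu$ is regular, $\|k(t)-1\|_{\mu,2}\lesssim d/n$, and its tilt with moment $\mu S$ is $\rho^+$.

Let $\tilde k$ be $k$ times a fixed smooth cutoff equal to one on $[-1,1]$ and supported in $[-2,2]$. Set $\tilde k=0$ off $\mathcal A$. By (2.1), $\mu(|t|>1)\le2e^{-cn/d}\le n^{-12}$. So $\tilde k$ and $\tilde k'$ differ from $k$ and $k'$ by $O(n^{-3})$ in $L^2(\mu)$.

The next lemma uses the independence of $X$ from $\mu$ and $f$.

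**Lemma 4.3.** *Let $k$ be a random $C^5$ function supported in $[-2,2]$, with derivatives of orders $0$ through $5$ bounded by a constant, and with $k=0$ off $\mathcal A$. It may depend on $X$ in any way. Define*

$$G_k=\mu(Fk(t)),\qquad M_k=\mu(F\bar Sk(t)),\qquad J_k=\mu\big(\bar S\,[k(t)-\mu(k'(t))\,t]\big).$$

*Then, for $p\ge2$,*

$$\|G_k\|_p\lesssim p/n,\qquad\|M_k\|_p+\|J_k\|_p\lesssim\sqrt{p/n},\qquad\|J_k\|_2\lesssim\sqrt d/n.$$

Our choice of $\alpha$ makes $\Gamma=J_{\tilde k}+O(n^{-3})$. By (4.10),

$$1_{\mathcal A}(\rho^+f-\mu f)=G_{\tilde k}+O\big(|J_{\tilde k}||M_{\tilde k}|+|J_{\tilde k}|^2+n^{-3}\big).\tag{4.12}$$

Lemma 4.3 and (4.11) now give $\|\Delta\|_p\lesssim p/n$. They also show that the remainder in (4.12) has expectation $O(\sqrt d/n^{3/2})$.

*Step 4: the drift.* Let $\Psi(x)=\mathbb E\tilde k(u^Tx)$. By (4.11) and (4.12), it remains to bound $\mu(F(\Psi+q))$. We have

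$$\nabla^2(\Psi+q)(x)=\tfrac1n\mathbb E[\xi_xXX^T],\qquad\xi_x=\tilde k''(u^Tx)+\chi.$$

On $\mathcal A$, $\tilde k''(0)=(\alpha^2-\phi''(0))/Z=-\phi''(0)+O(d/n)$. Since $\tilde k'''$ is bounded, it follows that $\|\xi_x\|_2\lesssim(|x|+\sqrt d)/\sqrt n$. By (4.2), the function $x\mapsto\mathbb E\xi_x$ is $O(n^{-1/2})$-Lipschitz.

Put $\bar\xi=\mu(\mathbb E\xi_x)$. Then (4.2) gives

$$\big\|\nabla^2(\Psi+q)(x)-\bar\xi I/n\big\|_F\lesssim\frac1n\big(\|\xi_x\|_2+\sqrt d\,|\mathbb E\xi_x-\bar\xi|\big).$$

The right side is $O(\sqrt d/n^{3/2})$ in $L^2(\mu)$. By (4.3), $\Psi+q$ lies within this distance of the span of $1$ and $S$. The function $F$ is orthogonal to that span, so $|\mathbb E\Delta|\lesssim\sqrt d/n^{3/2}$. ∎

## A Proofs from Section 4

*Proof of Lemma 4.1.* (a) Let $g=a^TS$, so that $\nabla g=a'+2a_0x/\sqrt d$. The upper bound follows from (4.1). Since $|m_\nu|\lesssim\sqrt d$,

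$$\nu|\nabla g|^2=|a'+2a_0m_\nu/\sqrt d|^2+4a_0^2\operatorname{tr}\Sigma_\nu/d\asymp|a|^2.$$

Let $\mathcal Lg=\nabla W^T\nabla g-\operatorname{tr}\nabla^2g$. Integration by parts gives $\mathrm{Cov}_\nu(g,\mathcal Lg)=\nu|\nabla g|^2$ and

$$\nu((\mathcal Lg)^2)=\nu\big(\|\nabla^2g\|_F^2+\nabla g^T\nabla^2W\nabla g\big)\lesssim|a|^2.$$

Cauchy–Schwarz gives the lower bound.

(b) For $a$ in a small ball of constant radius, $\nu_a$ is $\kappa/2$-regular. By (a), the function $\log\nu(e^{a^TS})-a^T\sigma$ is strongly convex on this ball. Its gradient at zero is $\nu S-\sigma$, so it has an interior minimizer with $|a|\lesssim|\sigma-\nu S|$. The TV bound follows from (4.4).

(c) After normalization, $e^{-\xi}\nu$ is $\kappa/2$-regular. We have $|\xi|\le K((u^Tx)^2+|x|^2/n)$, so $\|\xi\|_{\nu,p}\lesssim pd/n$. The new density is therefore $1+O(d/n)$ in $L^2(\nu)$. By (a), the $S$-moment moves by $O(d/n)$, and (b) applies. ∎

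*Proof of Lemma 4.3.* We iterate (4.1), as in [Adamczak and Wolff, 2015]. First let $k:\mathbb R\to\mathbb C$ be nonrandom, with $|k^{(j)}|\le1$ for $j\le3$. We omit its argument $t=u^Tx$.

Put $\Psi_j(x)=\mathbb Ek^{(j)}$ and $\bar k_j=\mu\Psi_j$. For $j\le2$, both $x\mapsto\Psi_j(x)$ and $X\mapsto\mu(k^{(j)})$ are $O(n^{-1/2})$-Lipschitz by (4.2). Hence

$$\|\Psi_j-\bar k_j\|_{\mu,p}+\|\mu(k^{(j)})-\bar k_j\|_p\lesssim\sqrt{p/n}.\tag{A.1}$$

Let $g$ be nonrandom, with $\mu g=0$ and $\|g\|_{\mu,4}\lesssim1$. We claim that

$$\|\mu(gk^{(j)})\|_p\lesssim\sqrt{p/n},\qquad j\le2,\tag{A.2}$$

$$\|\mu(gxk^{(j)})-\bar k_j\mu(gx)\|_p\lesssim\sqrt{p/n},\qquad j\le1,\tag{A.3}$$

$$\Big\|\mu(gk)-\bar k_1u^T\mu(gx)-\frac{\bar k_2}{2n}\mu(g|x|^2)\Big\|_p\lesssim\frac pn.\tag{A.4}$$

For (A.2), the function of $X$ is $O(n^{-1/2})$-Lipschitz. Its mean is $\mu(g(\Psi_j-\bar k_j))=O(n^{-1/2})$.

For (A.3), the mean is $\mu(gx(\Psi_j-\bar k_j))$, which has norm $O(n^{-1/2})$ by (4.2) and (A.1). The Jacobian in $X$ is $n^{-1/2}\mu(gk^{(j+1)}xx^T)$. By (4.2), its Frobenius norm is at most

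$$Cn^{-1/2}\big(1+\sqrt d\,|\mu(gk^{(j+1)})|\big).$$

This is $O(n^{-1/2})$ in $L^2$ by (A.2), so the Poincaré inequality proves the case $p=2$. The operator norm of the Jacobian is $O(n^{-1/2})$ everywhere. Applying (4.1) to the Euclidean norm gives all $p$.

For (A.4), the gradient in $X$ is $n^{-1/2}$ times the vector in (A.3) with $j=1$. By (4.1), the fluctuation is $O(p/n)$ in $L^p$. The mean is $\mu(g\Theta)$, where

$$\Theta(x)=\Psi_0(x)-\bar k_1(\mathbb Eu)^Tx-\bar k_2|x|^2/(2n).$$

By (4.2) and (A.1),

$$|\mu\nabla\Theta|=|\mathbb E[(\mu(k')-\bar k_1)u]|\lesssim\frac1n,\qquad\|\nabla^2\Theta\|_{\mu,2}\lesssim\frac{1+\sqrt d\,\|\Psi_2-\bar k_2\|_{\mu,2}}n\lesssim\frac1n.$$

So (4.3) bounds the mean by $O(1/n)$, proving the claim.

The bound on $G_k$ is (A.4) with $g=F$, because $F$ is orthogonal to $x$ and $|x|^2$. The first $d$ coordinates of $M_k$ are bounded by (A.3) with $g=F$. The last is bounded by (A.2) with $g=F\bar S_{d+1}$.

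For $J_k$, write

$$J_k=J^0-(\mu(k')-\bar k_1)\,\mu(\bar St),\qquad J^0=\mu(\bar S[k-\bar k_1t]).$$

Apply (A.4) to each coordinate of $\bar S$, and use $|\mu(\bar S|x|^2)|\lesssim\sqrt d$. This gives $\|J^0\|_2\lesssim\sqrt d/n$. Since $J^0$ is $O(n^{-1/2})$-Lipschitz in $X$, we also get $\|J^0\|_p\lesssim\sqrt{p/n}$. On $\mathcal A$ we have $|\mu(\bar St)|\lesssim\sqrt{d/n}$, so the second term has $L^p$ norm $O(\sqrt{dp}/n)$ there.

Finally, let $k$ be random as in the statement. Its Fourier transform is bounded by $C(1+|\omega|)^{-5}$. Put $e_\omega(t)=e^{\mathrm i\omega t}$. By linearity,

$$|G_k|\lesssim1_{\mathcal A}\int(1+|\omega|)^{-5}|G_{e_\omega}|\,d\omega,$$

and likewise for $M_k$ and $J_k$. The bounds above hold for $e_\omega$ with a factor $(1+|\omega|)^3$. Minkowski's inequality finishes the proof. ∎

## B Proof of Theorem V2

We use the cavity method [Talagrand, 2011]. The first step is a quantitative form of the principle that typical projections are Gaussian [Sudakov, 1978]; see also [Jiang et al., 2020].

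**Lemma B.1.** *Let $\mu$ be nonrandom, centered and regular, with covariance $\Sigma$ and $\sigma^2=\operatorname{tr}\Sigma/d$. Put $D_\omega=\mu(e^{\mathrm i\omega u^Tx})-e^{-\omega^2\sigma^2|u|^2/2}$. Then*

$$\|D_\omega\|_2\lesssim(1+|\omega|)^4\,n^{-1}\big(\|\Sigma-\sigma^2I\|_F+d/\sqrt n\big).$$

*Proof.* Expanding the exponentials and using (4.2),

$$\sqrt n\,|\nabla_XD_\omega|\le\omega^2|(\Sigma-\sigma^2I)u|+C|\omega|^3|u|^2.$$

The Poincaré inequality then bounds $\mathrm{sd}(D_\omega)$ as required.

For the mean, put $\Psi(x)=\mathbb Ee^{\mathrm i\omega u^Tx}$, $\varphi(\omega)=\mu\Psi$ and $\Xi(x)=\mathbb E[ue^{\mathrm i\omega u^Tx}]$. By (4.2), $\Psi$ is $O(|\omega|/\sqrt n)$-Lipschitz, and

$$\Big\|\nabla\Xi-\frac{\mathrm i\omega\varphi}nI\Big\|_F\lesssim\frac{|\omega|}n\Big(\frac{|\omega||x|}{\sqrt n}+\sqrt d\,|\Psi-\varphi|\Big).$$

The right side is $O(\omega^2\sqrt d/n^{3/2})$ in $L^2(\mu)$. Now $\varphi'=\mathrm i\mu(x^T\Xi)$ and $\mu x=0$. With $v=\sigma^2d/n$, the Poincaré and Cauchy–Schwarz inequalities give

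$$|\varphi'+\omega v\varphi|\lesssim\omega^2d/n^{3/2}.$$

Integrating, $|\varphi-e^{-\omega^2v/2}|\lesssim|\omega|^3d/n^{3/2}$. Finally, $\mathrm{Var}|u|^2\lesssim d/n^2$ gives $|\mathbb Ee^{-\omega^2\sigma^2|u|^2/2}-e^{-\omega^2v/2}|\lesssim\omega^4d/n^2$. ∎

*Step 1: the scalar functions.* The derivatives of $L_i$ in $z$ of orders one through seven are bounded, being polynomials in weighted averages of bounded functions. Prékopa's theorem gives $L_i''\ge0$, and the heat equation gives $2\partial_vL_i=L_i''-(L_i')^2$.

By the implicit function theorem, $g_i$ and $h_i$ are well defined and $O(1)$-Lipschitz in $(\eta,v)$ for $0\le v\le c$. Moreover,

$$h_i=\ell_i''(\eta)+O(v),\qquad0\le\partial_\eta g_i=\frac{h_i}{1-vh_i}=\ell_i''(\eta)+O(v).\tag{B.1}$$

Consider the law of $t$ proportional to $e^{-\ell_i(z+t)-t^2/(2v)}$. Under it, Gaussian integration by parts gives

$$\mathbb E\ell_i'(z+t)=L_i',\qquad\mathbb Et=-vL_i',\qquad\mathrm{Cov}(t,\ell_i'(z+t))=vL_i''.\tag{B.2}$$

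*Step 2: leaving one observation out.* Let $\tilde\pi_i$ be $\tilde\pi$ with observation $i$ removed. Let $\mu_i$ be the law of $x=\sqrt n(\theta-m_{\tilde\pi_i})$ under $\tilde\pi_i$, with potential $W$ and covariance $\Sigma$.

On $\mathcal E\cap\{|\hat m|\le R\}$, the measure $\mu_i$ is $\kappa$-regular and $|m_{\tilde\pi_i}-\hat m|\lesssim\sqrt{d/n}$. With $B=\mathcal I(\hat m)+\lambda_0I/n$, (4.5) gives $\|\nabla^2W(x)-B\|\lesssim\epsilon+|x|/\sqrt n$. Integration by parts gives $I-B\Sigma=\mathrm{Cov}_{\mu_i}(\nabla W-Bx,\,x)$. By the Poincaré inequality, $\|\Sigma-B^{-1}\|\lesssim\epsilon$.

By (4.2), $B$ is within $O(1)$ in Frobenius norm of $c'I$ for some $c'\asymp1$. Hence

$$\|\Sigma-\sigma^2I\|_F\le C(1+\epsilon\sqrt d).\tag{B.3}$$

Let $\mathcal E_i$ be the event that $\mu_i$ is $\kappa$-regular and satisfies (B.3). Both $\mu_i$ and $\mathcal E_i$ are independent of observation $i$. Define $D_\omega$ using $\mu_i$ and $X_i$, and put

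$$\delta=\frac{1+\epsilon\sqrt d}n,\qquad r_i=\delta+1_{\mathcal E_i}\int(1+|\omega|)^{-6}|D_\omega|\,d\omega,\qquad r^2=\frac1n\sum_ir_i^2.$$

Lemma B.1 gives $\|r_i\|_2\lesssim\delta$. By Markov's inequality, $r\le Ct\delta$ with probability at least $1-t^{-2}$, where $t$ is the parameter in the theorem. From now on we work on $\mathcal E\cap\{|\hat m|\le R\}$.

*Step 3: the posterior moments nearly solve the equations.* Put $\bar m=m_{\tilde\pi}$ and $\bar\tau=\operatorname{tr}\Sigma_{\tilde\pi}/d$. Also put

$$z_i=X_i^Tm_{\tilde\pi_i},\qquad v_i=|X_i|^2\operatorname{tr}\Sigma_{\tilde\pi_i}/d.$$

The density of $\tilde\pi$ relative to $\mu_i$ is proportional to $e^{\ell_i(z_i)-\ell_i(z_i+y)}$, where $y=u_i^Tx$. It is $1+O(\sqrt{d/n})$ in $L^2(\mu_i)$. Lemma 4.1(a) therefore gives $|v_i-\bar\tau|X_i|^2|\lesssim d/n^{3/2}\le\delta$.

Multiply this weight by each of $1$, $y$, $\ell_i'(z_i+y)$ and $y\,\ell_i'(z_i+y)$. Cut these four functions off as in Section 4.4, with error $O(n^{-3})$. They then have six bounded derivatives. By Fourier inversion, replacing the law of $y$ by $\mathcal N(0,v_i)$ changes their integrals by $O(r_i)$. The integral of the weight is bounded below.

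It follows from (B.2) that $X_i^T\bar m=z_i-v_iL_i'(z_i,v_i)+O(r_i)$. Using (B.2) again, together with the Lipschitz property of $g_i$ and $h_i$,

$$\tilde\pi(\ell_i')=g_i(X_i^T\bar m,\bar\tau|X_i|^2)+O(r_i),$$

$$\mathrm{Cov}_{\tilde\pi}(X_i^T\theta,\ell_i')=\bar\tau|X_i|^2\,h_i(X_i^T\bar m,\bar\tau|X_i|^2)+O(r_i).$$

Let $\tilde V=V+nP$. Insert these estimates into the exact identities $\tilde\pi(\nabla\tilde V)=0$ and $\tilde\pi((\theta-\bar m)^T\nabla\tilde V)=d$. The terms involving $P$ are $O(e^{-cn})$. Since $\sum_iX_iX_i^T\preceq2nI$, we obtain

$$|\Phi(\bar m,\bar\tau)|\lesssim nr,\qquad|\bar\tau\Lambda(\bar m,\bar\tau)-1|\lesssim nr/d.\tag{B.4}$$

*Step 4: stability.* Let $0\le\tau\le1/(2\kappa n)$, a range which contains $\bar\tau$. By (B.1), $\Phi(\cdot,\tau)$ is the gradient of a convex function. For $|m-\hat m|\le1$, (B.1) and $\mathcal E$ give

$$\nabla_m\Phi\succeq2\kappa nI,\qquad\Lambda\ge2\kappa n,\qquad|\nabla_m\Lambda|\lesssim n,\qquad|\partial_\tau\Phi|+|\partial_\tau\Lambda|\lesssim nd.$$

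Since $\Phi(\hat m,0)=0$, there is a unique zero $m(\tau)$. It lies within $O(d/n)$ of $\hat m$ and is $O(d)$-Lipschitz in $\tau$. Thus $T(\tau)=1/\Lambda(m(\tau),\tau)$ maps the interval into itself, with Lipschitz constant $O(d/n)$. This proves convergence.

By (B.4), $|m(\bar\tau)-\bar m|\lesssim r$ and $|T(\bar\tau)-\bar\tau|\lesssim r/d$. Hence $d|\tau_*-\bar\tau|+|m_*-\bar m|\lesssim r$. Together with (4.6), this is (2.3).

Finally, $\gamma_*$ is a tilt of $\hat\gamma_{H(\hat m)}$. By (2.3) and Lemma 4.1(b), their TV distance is $O(t(\epsilon+d^{-1/2}))$ when this quantity is small. Otherwise that bound is trivial. Theorem V1 completes the proof. ∎

## C Proof of Theorem V3

Put $\delta=\sqrt{d/n}$. Given the center of $Q$, we construct a function that is odd about that center and has posterior expectation of size at least $c\delta$.

*Step 1: an event for the data.* We use Lemma 7 of Chapter 3 of [Sur, 2019], in the form quoted in Appendix F of [Katsevich, 2023a]. For small $d/n$, with probability at least $1-4e^{-cn}$, it gives $\nabla^2V(\theta)\succeq cnI$ for all $|\theta|\le10$.

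Let $T=\sum_i\ell'''(X_{i1})X_{i1}X_iX_i^T$. By Gaussian concentration and Markov's inequality, the Hessian bound and all of the following hold with probability at least $3/4$:

$$\sum_iX_iX_i^T\preceq2nI,\qquad\max_i|X_i|\lesssim\sqrt d,\qquad\sum_iX_{i1}^4\lesssim n,$$

$$|\nabla V(\beta)|\lesssim\sqrt{nd},\qquad\|T-\mathbb ET\|_F\lesssim d\sqrt n.$$

On this event $|\hat m-\beta|\lesssim\delta$. Define $\tilde\pi$ with $R=2$. The estimate (4.6) needs only that $d/n$ be small, so we may replace $\pi$ by $\tilde\pi$. Let $\rho\propto e^{-W}$ be the law of $x=\sqrt n(\theta-m_{\tilde\pi})$. It is centered and regular.

*Step 2: the nonlinear part of the score.* Let $\bar H=\rho(\nabla^2W)$ and

$$N_v=\partial_vW-(\bar Hv)^Tx.$$

Both $N_v$ and its gradient have mean zero. The matrix with entries $(X_i^TX_j)^2$ has row sums $O(nd)$, so

$$\Big\|\sum_iy_iX_iX_i^T\Big\|_F\lesssim\sqrt{nd}\,|y|\qquad\text{for all }y\in\mathbb R^n.\tag{C.1}$$

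Since $\nabla^3P$ has bounded operator norm, this gives $\|\nabla^2N_v\|_F\lesssim\delta|v|$. By (4.3), $\|N_v\|_{\rho,2}\lesssim\delta|v|$.

Let $\Pi$ project onto $e_1^\perp$. Then $\mathbb ET/n=a\Pi+O(1)e_1e_1^T$, where $a=\mathbb E[Z\ell'''(Z)]<0$ for a standard normal $Z$. Also,

$$\sum_iX_{i1}^2\big(\ell'''(X_i^T\theta)-\ell'''(X_{i1})\big)^2\lesssim\sum_iX_{i1}^2|X_i^T(\theta-\beta)|\lesssim n|\theta-\beta|.$$

With (C.1), and because $P$ vanishes near $\beta$, we get

$$\|\nabla^2N_{e_1}-a\Pi/\sqrt n\|_F\lesssim\delta\big(|\theta-\beta|^{1/2}+\delta+d^{-1/2}\big).$$

Put $r(x)=(|\Pi x|^2-\rho|\Pi x|^2)/\sqrt d$. By (4.3),

$$\|N_{e_1}-a\delta r/2\|_{\rho,2}\lesssim\delta(\delta^{1/2}+d^{-1/2}).$$

For large $d$, Lemma 4.1(a) gives $\rho(r^2)\gtrsim1$ and $\rho(r^4)\lesssim1$. Let $g$ be $r$ clipped to $[-M,M]$, with $M$ a constant large enough that $\rho(rg)\gtrsim1$. For small $\delta$ and large $d$, there is then a constant $c_1>0$ such that

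$$|\rho(N_{e_1}g)|\ge2c_1\delta.\tag{C.2}$$

*Step 3: odd test functions.* For a small constant $\eta$, let $\psi(t)=(1+\eta^2t^2)^{-1/2}$. For $|v|\lesssim1$, put $e=\bar Hv$ and

$$k_v(t)=t\psi(t)-(e^Tv)\psi'(t).$$

This function is odd and bounded by $C/\eta$. For small $\eta$, it satisfies $\psi^3/2\le k_v'\le2$. If $G$ is bounded and constant in direction $v$, integration by parts gives

$$\rho\big(k_v(e^Tx)G\big)=-\rho\big(N_v\,\psi(e^Tx)\,G\big).\tag{C.3}$$

Take $v=e_1$ and $F(x)=k_{e_1}(e^Tx)g(x)$, which is odd. Since $|\psi(t)-1|\le\eta|t|$, (C.2) and (C.3) give $|\rho F|\ge c_1\delta$ for small $\eta$.

Let $z$ be the center of $Q$ in the $x$ coordinate. For $|z|\le1$, integration by parts and the bound $|F|\le2M|e^Tx|$ give

$$|\rho(F(\cdot-z))-\rho F|\le C|z|,$$

with $C$ independent of $\eta$. So there is a constant $c_2\le1$, independent of $\eta$, such that $|\rho(F(\cdot-z))|\ge c_1\delta/2$ whenever $|z|\le c_2\delta$.

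If $|z|>c_2\delta$, choose $v$ so that $e=z/|z|$. By (C.3) with $G=1$,

$$|\rho(k_v(e^Tx))|=|\rho(N_v(\psi-1))|\lesssim\eta\delta.$$

The function $y\mapsto\rho(k_v(e^Tx-y))$ is decreasing, with slope at most $-1/4$ on $[0,1]$. Fixing $\eta$ small enough gives $\rho(k_v(e^T(x-z)))\le-c_2\delta/8$.

In either case we have a bounded function that is odd about $z$. Its $Q$-integral is zero, while its $\rho$-integral has size at least $c\delta$.

*Step 4: a nonrandom family.* If the center of $Q$ in the $\theta$ coordinate has norm greater than $4$, then $Q(|\theta|\le4)\le1/2$. The indicator of this ball separates $Q$ from $\pi$.

Otherwise, the functions in Step 3 are specified by two bounded vectors (the center and $e$) and two scalars of size $O(d)$. Round these parameters to precision $n^{-5}$. Rounding $e$ and the scalars preserves oddness and changes the $\rho$-integral by $O(n^{-2})$. Rounding the center changes the function uniformly by $O(n^{-4})$, since it is $O(\sqrt n)$-Lipschitz in $\theta$.

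There are at most $n^{Cd}$ rounded functions. Divide them by a constant so that they are bounded by one, and add the indicator of the ball. This is the required family. ∎
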